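# Dimensionality estimation without a known metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of intrinsic dimension that work on an unweighted k-nearest neighbor graph with bounded k are calibrated to Euclidean geometry. We consider a situation where the dissimilarity behind the graph is unknown. We assume that it is symmetric and, after a monotone transformation, Lipschitz and comparable to a geodesic metric in which balls of radius t have probability of order $t^d$. Its values may be disturbed by bounded i.i.d. multiplicative errors. We give one estimator that converges to d in all these settings, for every k with $1\le k=o(n)$. This includes k = 1 and non-integer d. For error-free data in a normed space, with k fixed and an upper bound on d given, a second estimator has exponentially small error probability, with an exponent independent of the norm. If the norm is strictly convex and k exceeds a constant depending on it, this estimator also recovers the norm up to linear isometry.

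## 1 INTRODUCTION

This paper is about estimating the dimension of a dataset when only the k nearest neighbors of each point are known. Kleindessner and von Luxburg (2015) proposed two estimators for this task, $E_{\rm DP}$ and $E_{\rm CAP}$, and proved them consistent for Euclidean data when $\log n\ll k\ll n$. For fixed k one can average a local graph statistic and compare the result with its limit in Euclidean space (Brito et al., 2002, 2013). Related methods exist for graphs with a fixed connection radius (Serra and Mandjes, 2017; Atamanchuk et al., 2023).

But why should data without distances be Euclidean? The standard example is human judgments of similarity, where the form of the dissimilarity is as unknown as the dimension. Psychologists have long used nearest neighbor statistics to examine spatial models of such data (Tversky et al., 1983; Tversky and Hutchinson, 1986), and the limits of these statistics depend on the norm as well as on the dimension (Henze, 1987). The effect is large. The estimator $E_{\rm CAP}$ measures the smallest relative overlap of two equal balls whose centers lie on each other's boundary. In the city-block plane this overlap is 1/4, almost exactly its value 0.253 in four-dimensional Euclidean space.

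For large k one can avoid calibration by measuring how balls grow in the graph. For small k this fails, because the graph falls into tiny components (see Häggström and Meester, 1996, for k = 1). It is then unclear whether the graph determines the dimension at all, since a change of dimension might be offset by a change of dissimilarity.

We show that this cannot happen. Under the regularity assumptions of Section 3, a single neighbor per point determines the dimension. The assumptions allow arbitrary norms, curved manifolds, fractals such as the Sierpiński carpet, violations of the triangle inequality, and bounded random errors. In Section 4 we show that a strictly convex norm is itself determined by the graph, with a number of neighbors that depends on the norm but not on the desired accuracy. To our knowledge these are the first results of either kind for bounded k and an unknown metric.

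Two deterministic works are closest to our arguments. Eppstein et al. (1997) use the monotonicity of edge lengths to relate size and depth of components of Euclidean nearest neighbor graphs in the worst case. We use the same monotonicity, and show that in a random sample this relation reveals the dimension. Aamand et al. (2021) classify symmetric planar convex bodies by their contact and intersection graphs. In those graphs all balls have the same radius, whereas every vertex of a nearest neighbor graph has its own unknown radius.

## 2 OUR ESTIMATORS

**Setup and problem statement.** Points $x_1,\dots,x_n$ are drawn i.i.d. from a probability measure $\mu$ on a space $\mathcal M$. The dissimilarity of two sample points is
$$\Delta_{ij}=h\big(\xi_{ij}\,\delta(x_i,x_j)\big).$$
Here $\delta$ is a symmetric function, h is strictly increasing, and the errors $\xi_{ij}=\xi_{ji}$, $i<j$, are i.i.d. and independent of the points. The directed, unweighted kNN-graph G has an edge $i\to j$ if $j\ne i$ is among the k indices with smallest $\Delta_{ij}$. Ties may be broken arbitrarily. We observe only G. Since h has no effect on G, we take it to be the identity from now on.

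We write $R_i=\max\{\Delta_{ij}:i\to j\}$ for the kNN-radius, $d_{\rm SP}$ for the directed shortest path distance, and $B_{\rm SP}(i,r)=\{j:d_{\rm SP}(i,j)\le r\}$.

### 2.1 Estimator based on One-Way Edges

Call an edge $i\to j$ *one-way* if $j\to i$ is not an edge. By symmetry of $\Delta$, a one-way edge certifies that
$$R_j\le\Delta_{ij}\le R_i. \tag{1}$$
Let $T(i,r)$ be the set of vertices from which i can be reached along at most r one-way edges, including i itself.

At a typical vertex this set is small, so we look at the vertex where it is largest. By (1), its points with radius about u are packed into a ball of radius about ru, which leaves room for about $kr^d$ of them. Somewhere in a large sample, a set of this order occurs by chance.

Let $\lambda=\log\log n$ and $s=\lceil\lambda^{-4}\log n\rceil$. For $k\le\lambda$ define
$$\hat r=\min\Big\{r\ge2:\max_i|T(i,r)|\ge s\Big\},\qquad E_{\rm OW}=\frac{\log s}{\log\hat r},$$
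with $E_{\rm OW}=0$ if there is no such r. For $k>\lambda$ ordinary balls suffice, and we use a long-range version of $E_{\rm DP}$:
$$E_{\rm OW}=\frac{\log\big(|B_{\rm SP}(1,r_n)|/k\big)}{\log r_n},\qquad r_n=1+\lceil\min\{k,\log(n/k)\}\rceil .$$
Both expressions can be computed by breadth-first search.

### 2.2 Estimator based on Neighborhood Frequencies

Our second estimator is for normed spaces and fixed k. The *r-neighborhood* of a vertex is the rooted directed graph induced on the vertices within r steps of it, where steps may ignore edge directions. List all pairs of a radius r and an isomorphism type of finite r-neighborhoods as $\tau_1,\tau_2,\dots$. Let $\hat p_m$ be the fraction of vertices of G that have type $\tau_m$.

For a normed space X, let $p_m(X)$ be the probability that the origin has type $\tau_m$ in the kNN-graph of a homogeneous Poisson process in X with the origin added. We call $p(X)=(p_m(X))_m$ the *local law* of X. It does not depend on the intensity and is invariant under linear isometries. Put $|p-p'|=\sum_m2^{-m}|p_m-p'_m|$.

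Let $\mathcal N$ be the set of normed spaces of dimension between 1 and $d_{\max}$, up to linear isometry. It is compact under the Banach–Mazur distance $d_{\rm BM}(X,Y)=\inf_L\|L\|\|L^{-1}\|$, where L ranges over linear isomorphisms and the distance is infinite if the dimensions differ. The estimator $\hat X$ is the first member of a fixed dense sequence in $\mathcal N$ for which $|\hat p-p(\hat X)|$ is within $1/n$ of its infimum over the sequence.

### 2.3 First Comparison of $E_{\rm OW}$ and $\hat X$

The estimator $E_{\rm OW}$ is explicit and needs no model for $\delta$, but it relies on rare configurations and converges very slowly. The estimator $\hat X$ needs a model and in return has exponentially small error probability. Its analysis rests on that of $E_{\rm OW}$: the rare configurations are what shows that spaces of different dimension have different local laws.

## 3 CONSISTENCY

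We work under the following **regularity assumptions**. There are real numbers $d\ge1$, $A\ge1$ and a metric $\rho$ on $\mathcal M$, with closed balls $B(x,t)$, such that:

1. $(\mathcal M,\rho)$ is a compact geodesic space, normalized to diameter 1.
2. $A^{-1}t^d\le\mu(B(x,t))\le At^d$ for all x and $0<t\le1$.
3. $A^{-1}\rho\le\delta\le A\rho$, and $|\delta(x,y)-\delta(x',y)|\le A\rho(x,x')$ for all $x,x',y$.
4. $A^{-1}\le\xi_{ij}\le A$.

By Assumption 2, d is the Hausdorff dimension of $\mathcal M$. Assumption 3 holds, with a suitable A, for every metric $\delta$ that is bi-Lipschitz equivalent to $\rho$. Examples include compact connected $C^1$ submanifolds of a finite-dimensional normed space, with a density bounded above and below, and the Sierpiński carpet with its natural measure. The word "geodesic" cannot simply be dropped: the metric $\sqrt\rho$ produces the same graph as $\rho$ and has dimension 2d.

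**Main Theorem (Consistency of $E_{\rm OW}$)** *Under the regularity assumptions, $E_{\rm OW}$ converges to d in probability for every sequence $k=k(n)$ with $1\le k=o(n)$. If $k\le\log\log n$, then with probability tending to 1*
$$|E_{\rm OW}-d|\le C\,\frac{\log\log\log n}{\log\log n},$$
*where C depends only on d and A.*

In this section all constants $c,C,c_i,C_i$ are positive and depend only on d and A. We put $a=A^2$, so that
$$a^{-1}\rho(x_i,x_j)\le\Delta_{ij}\le a\rho(x_i,x_j).$$
We use a standard consequence of Assumption 2. For $t\le t'$, a t-separated subset of a ball of radius $t'$ has at most $C(t'/t)^d$ points, and this many balls of radius t cover the ball.

The first two steps bound $T(i,r)$ from above.

**Lemma 1 (One scale contributes few vertices)** *For all i, $r\ge1$ and $u>0$, at most $C_1kr^d$ vertices $j\in T(i,r)$ have $u<R_j\le2u$.*

**Proof:** By (1), every edge on a one-way path starting at j has dissimilarity at most $R_j$. Hence
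$$\rho(x_i,x_j)\le arR_j\qquad\text{for } j\in T(i,r). \tag{2}$$
The vertices in question therefore lie in $B(x_i,2aru)$. Cover this ball by $C_1r^d$ balls of radius $u/(2a)$. Two sample points in one small ball have dissimilarity at most u. So a small ball containing a point with $R_j>u$ contains at most k sample points. □

The set $T(i,r)$ can be larger than this only by using many scales, which is very unlikely.

**Proposition 2 (Faster growth is unlikely)** *Let $n\ge k+2$. For all integers $r\ge2$, $q\ge1$ and $J\ge C_2\log(kr)$,*
$$\mathbb P\big(|T(1,r)|>2q+4C_1Jkr^d\big)\le2^{-Jq}+\exp(-c_22^J).$$

**Proof:** Put $u=n^{-1/d}$ and condition on $x_1$. Call j *high* if $R_j>2^Ju$ and *low* if $R_j\le2^{-3J}u$. By Lemma 1, at most $4C_1Jkr^d$ vertices of $T(1,r)$ are neither.

Suppose that $j\in T(1,r)$ has $2^tu<R_j\le2^{t+1}u$ for an integer $t\ge J$. By (2), $x_j\in B(x_1,ar2^{t+1}u)$. The ball $B(x_j,2^tu/a)$ contains fewer than k other sample points, and its radius is below 1 because $R_j\le a$. The expected number of other points in it is at least $c2^{td}$, which exceeds 2k if $C_2$ is large. By Chernoff's bound and a union bound over j and t, the probability that $T(1,r)$ contains a high vertex is at most
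$$\sum_{t\ge J}C(r2^t)^d\exp(-c2^{td})\le\exp(-c_22^J).$$

Now suppose that $T(1,r)$ has no high vertex and exceeds the stated size. Then $B(x_1,ar2^Ju)$ contains 2q low vertices other than 1. Each has another sample point within distance $\eta=a2^{-3J}u$. All these points lie in $B^*=B(x_1,2ar2^Ju)$.

Join the sample points of $B^*$ that are within distance $\eta$ of each other, and properly two-color a spanning forest of the resulting graph. One color contains q of our low vertices, and each of them has a neighbor of the other color. We obtain $b\le q$ sample points in $B^*$ and q further sample points, all different from $x_1$, such that each of the latter is within $\eta$ of one of the former or of $x_1$.

Let $\nu=\max\{1,n\mu(B^*)\}\le C(r2^J)^d$. The probability that such points exist is at most
$$\sum_{b=0}^q\frac{\nu^b}{b!}\cdot\frac{\big(n(q+1)A\eta^d\big)^q}{q!}\le(C\nu n\eta^d)^q\le(Cr^d2^{-2Jd})^q\le2^{-Jq},$$
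again for large $C_2$. □

For the opposite bound we need a configuration whose one-way edges fill a ball. There are no coordinates in which to draw one, so we grow it greedily. Write $\delta(z,S)=\min_{y\in S}\delta(z,y)$.

**Lemma 3 (Geometric argument: greedy layers fill a ball)** *Let $x\in\mathcal M$, $r\ge2$ and $0<u\le1/r$, and put $\ell_j=u(1+j/r)$. There are disjoint finite sets $Z_0=\{x\},Z_1,\dots,Z_r$, with unions $S_j=Z_0\cup\dots\cup Z_j$, such that:*

*(a) If $z\in Z_j$ and $j\ge1$, then $\delta(z,S_{j-1})=\ell_j$, and $\delta(z,z')\ge\ell_{j+1}$ for every other $z'\in Z_j\cup\dots\cup Z_r$.*

*(b) $S_r$ is $u/A$-separated, lies in $B(x,2Aru)$, and satisfies $cr^d\le|S_r|\le Cr^d$.*

**Proof:** Let $Z_j$ be a maximal subset of $\{z:\delta(z,S_{j-1})=\ell_j\}$ whose points have pairwise dissimilarity at least $\ell_{j+1}$. This gives (a) and all of (b) except the lower bound on $|S_r|$.

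We claim that there is a constant M such that, whenever $j+M\le r$,
$$\rho(y,S_j)\le(3A+1)u\quad\Longrightarrow\quad\rho(y,S_{j+M})\le3Au. \tag{3}$$
Suppose that (3) fails for y. Take a geodesic from y to a nearest point of $S_j$. For each t with $j<t\le j+M$, the continuous function $\delta(\cdot,S_{t-1})$ exceeds 3u at y and vanishes at the other end of the geodesic. It therefore equals $\ell_t$ at some point z in between. By maximality, $Z_t$ contains a point $z'$ with $\delta(z,z')<\ell_{t+1}\le3u$. Thus each of these M layers has a point in $B(y,(6A+1)u)$. These points are $u/A$-separated, which is impossible for a large enough constant M.

Induction along geodesics from x, using (3), shows that every point of $B(x,mu)$ is within $3Au$ of $S_{mM}$ as long as $mM\le r$. For $m=\lfloor r/M\rfloor$ we get $A^{-1}(mu)^d\le|S_r|\,A(3Au)^d$. Together with $|S_r|\ge1$, this proves the lower bound. □

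**Proposition 4 (Growth of order $r^d$ occurs)** *Let $r\ge2$, $n\ge r^d$ and $\theta=\exp(-C_3k^2r^d\log r)$. With probability at least $1-e\sqrt n\exp(-n\theta/8)$, at least $n\theta/2$ vertices i satisfy $|T(i,r)|\ge c_3r^d$.*

**Proof:** Apply Lemma 3 at a point x with $u=n^{-1/d}$, and call the points of $S_r$ *sites*. Let $\varepsilon=c/r$ with c small, let $K=3Aa$, and let $W=B(x,(2Ar+K+1)u)$. By the pigeonhole principle there is $\xi_0\in[A^{-1},A]$ such that an error falls into $I=[\xi_0,(1+\varepsilon)\xi_0]$ with probability at least $\varepsilon/C$. Call W *successful* if:

- exactly $k+1$ sample points lie within $\varepsilon u$ of x, exactly k lie within $\varepsilon u$ of each other site, and W contains no further sample points;
- $\xi_{ij}\in I$ for all pairs of these points with $\rho(x_i,x_j)\le Ku$.

We determine the edges in a successful ball. Points at the same site have dissimilarity at most $2a\varepsilon u$. For small c this is less than their dissimilarity to any other sample point. In particular, the $k+1$ points at x point only to each other.

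A point at a site of $Z_j$, $j\ge1$, points to the $k-1$ others at its site and to one further point. Some point in an earlier layer has dissimilarity at most
$$\xi_0(1+\varepsilon)(\ell_j+2A\varepsilon u)\le3Au \tag{4}$$
from it. A point within distance Ku, at another site of the same or a later layer, has dissimilarity at least $\xi_0(\ell_{j+1}-2A\varepsilon u)$. Since $\ell_{j+1}-\ell_j=u/r$, this exceeds the left side of (4) for small c. Points at distance more than Ku, including all points outside W, have dissimilarity more than $3Au$.

So the remaining edge leads to an earlier layer. No edge leads to a later layer, and hence this edge is one-way. Each of the $k|S_r|+1$ points thus has a one-way path of length at most r to one of the $k+1$ points at x. One of the latter has $|T(i,r)|\ge|S_r|/2\ge c_3r^d$.

Now replace the sample by a Poisson process of intensity $n\mu$. We have $n\mu(W)\le Cr^d$, and at most $Ck^2r^d$ errors are constrained. So W is successful with probability at least
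$$e^{-Cr^d}\Big(\frac{\varepsilon^d}{A(k+1)}\Big)^{k|S_r|+1}\Big(\frac\varepsilon C\Big)^{Ck^2r^d}\ge\exp(-Ck^2r^d\log r).$$
By Assumption 2 there are at least $cn/r^d$ disjoint balls of the form W. Their successes are independent, and the expected number of successes is at least $n\theta$ if $C_3$ is large. By Chernoff's bound, fewer than $n\theta/2$ succeed with probability at most $\exp(-n\theta/8)$. Finally, condition on the process having exactly n points, an event of probability at least $1/(e\sqrt n)$. □

**Proof of the Main Theorem:** It suffices to treat the two ranges of k separately.

*Case $k\le\lambda$.* Apply Proposition 4 with $r_+=\lceil(s/c_3)^{1/d}\rceil$. Since $k^2r_+^d\log r_+=O(\lambda^3s)=o(\log n)$, we have $\theta=n^{-o(1)}$. Hence $\hat r\le r_+$ with probability tending to 1.

Next apply Proposition 2 with
$$J=\lceil\lambda^5\rceil,\qquad q=\lfloor s/4\rfloor,\qquad r_-=\Big\lfloor\Big(\frac{s}{10C_1Jk}\Big)^{1/d}\Big\rfloor .$$
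Then $2q+4C_1Jkr_-^d<s$. Both $Jq/\log n$ and $2^J/\log n$ tend to infinity. A union bound over the n vertices gives $\hat r>r_-$ with probability tending to 1. Consequently $\log\hat r=d^{-1}\log s+O(\log\lambda)$. Since $\log s\sim\lambda$, the claimed error bound follows.

*Case $k>\lambda$.* Put $u=(k/n)^{1/d}$ and $r=r_n$. Then $r\to\infty$, $ru\to0$ and $r\le k+1$. Fix constants $\gamma<1<\Gamma$ and condition on $x_1$. With probability tending to 1, every ball with center in $B(x_1,\Gamma ru)$ and radius $t\in[\gamma u,\Gamma ru]$ contains between $c_4nt^d$ and $C_4nt^d$ sample points, where $c_4,C_4$ do not depend on $\gamma,\Gamma$. Indeed, it suffices to control the $O(r^d\log r)$ balls with centers in a $\gamma u/4$-net and dyadic radii, and each fails with probability $e^{-\Omega(k)}$.

If $\gamma$ is small, it follows that $c_5u\le R_j\le C_5u$ for all $x_j\in B(x_1,\Gamma ru)$, with $c_5,C_5$ independent of $\gamma,\Gamma$. Choose $\gamma<c_5/(3a)$ and $\Gamma>aC_5$. In this region, edges have length at most $aC_5u$, and points within distance $3\gamma u$ are joined.

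The first fact puts $B_{\rm SP}(1,r)$ inside $B(x_1,aC_5ru)$. Conversely, $B_{\rm SP}(1,r)$ contains every sample point of $B(x_1,\gamma ru)$: cut a geodesic to the point into r equal parts, and replace each interior division point by a sample point within $\gamma u$. Thus $ckr^d\le|B_{\rm SP}(1,r)|\le Ckr^d$, and $E_{\rm OW}=d+O(1/\log r)$. □

## 4 NORMED SPACES

In this section X is $\mathbb R^d$ with an unknown norm, $d\le d_{\max}$, and $\Delta_{ij}=\|x_i-x_j\|$. The points are drawn from an arbitrary Lebesgue density f. Ties then have probability zero.

**Theorem 5 (Consistency of $\hat X$)**

*(a) For every fixed $k\ge1$ there is $c>0$, depending only on k and $d_{\max}$, such that $\mathbb P(\dim\hat X\ne d)\le e^{-cn}$ for all sufficiently large n.*

*(b) If X is strictly convex, there is $k_0(X)$ with the following property. For every fixed $k\ge k_0(X)$ and every $\varepsilon>0$ there is $c'>0$ such that $\mathbb P(d_{\rm BM}(\hat X,X)\ge1+\varepsilon)\le e^{-c'n}$ for all sufficiently large n.*

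*How large n must be may depend on X and f.*

Note that $k_0(X)$ does not depend on $\varepsilon$, and that the competing spaces in $\mathcal N$ need not be strictly convex.

### 4.1 The Local Law Determines the Dimension

The first lemma is a stabilization argument of the kind used by Penrose and Yukich (2003).

**Lemma 6 (Frequencies concentrate around the local law)** *The map $X\mapsto p(X)$ is continuous on $\mathcal N$. For every $\eta>0$ there is $c=c(\eta,k,d_{\max})>0$ such that $\mathbb P(|\hat p-p(X)|>\eta)\le e^{-cn}$ for all sufficiently large n.*

**Proof:** Consider a configuration without ties that contains the origin. Suppose that every ball of radius t centered in $B(0,(r+2)t)$ contains at least $k+2$ points. For an edge $y\to y'$, the ball $B(y,\|y-y'\|)$ contains at most $k+1$ points. If the edge is longer than t, this ball includes $B(y,t)$ and a ball of radius t centered at distance t from $y'$. So all edges with an endpoint in $B(0,(r+1)t)$ have length at most t. The r-neighborhood of the origin is then determined by the points in $B(0,(r+3)t)$.

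For a Poisson process, the supposition holds with probability tending to 1 as $t\to\infty$, simultaneously for all norms within a factor 2 of a given one. The comparisons among finitely many points without ties survive a small change of the norm. This proves continuity.

At a Lebesgue point x of f with $f(x)>0$, the sample centered at x and scaled by $(nf(x))^{1/d}$ converges to a Poisson process in total variation on bounded sets. Dominated convergence gives $\mathbb E\hat p_m\to p_m(X)$.

Next we bound the in-degrees. Cover the unit sphere by $5^d$ sets of diameter at most 1. If $y,y'$ have directions in the same set and $\|y'\|\le\|y\|$, then $\|y-y'\|\le(\|y\|-\|y'\|)+\|y'\|=\|y\|$. Applying this to the farthest in-neighbor y of the origin in each set shows that in-degrees are at most $5^dk$.

Replacing one sample point therefore changes a bounded number of edges, and changes $\hat p_m$ by at most $C(m,k,d_{\max})/n$. Apply McDiarmid's inequality to $\hat p_1,\dots,\hat p_{m_0}$, where $2^{-m_0}<\eta/2$. □

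**Proposition 7 (Different dimensions have different local laws)** *For every $k\ge1$, $p(X)=p(Y)$ implies $\dim X=\dim Y$.*

**Proof:** Suppose that $d=\dim X<\dim Y=d'$. The uniform distribution on a ball of either space satisfies the assumptions of Section 3. The size of $T(i,r)$ is a function of the r-neighborhood of i. So by Lemma 6, the bounds of Propositions 2 and 4 pass to the local laws.

Under $p(Y)$, the event $|T(0,r)|\ge c_3r^{d'}$ has probability at least $\frac12\exp(-C_3k^2r^{d'}\log r)$. For X, take $J=\lceil\log^2r\rceil$ and $q=\lfloor c_3r^{d'}/4\rfloor$ in Proposition 2. For large r it shows that the same event has probability at most $\exp(-cr^{d'}\log^2r)$ under $p(X)$. Thus the two laws differ. □

### 4.2 The Local Law Determines the Norm

We build a kNN-graph containing a dense packing and long straight chains in many directions. A single one-way path runs first through the packing and then through the chains. In any space where this graph occurs, (1) forces the chain steps to be no longer than the separation of the packing. This will be possible only for an isometric space.

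In Lemmas 8 and 9 and Proposition 10, X is strictly convex and $d\ge2$. Neighborhoods of X are taken among the norms on $\mathbb R^d$, under uniform convergence on bounded sets. We use the classical fact that two distinct unit circles of a strictly convex normed plane meet in at most two points (see Martini et al., 2001).

**Lemma 8 (Room to maneuver)** *Fix an integer M.*

*(a) There is $\gamma>0$ such that the following holds for every norm sufficiently close to that of X. If $\|y-y'\|\le1/2$ and $|F|\le M$, there are points $z,z'$ at distance at least $\gamma$ from F with $\|y-z\|=\|z-z'\|=\|z'-y'\|=1$.*

*(b) For every $\gamma>0$ there is $w\in(0,1)$ such that the following holds for every norm sufficiently close to that of X. Given at most M vectors $v_i$ with $\|v_i\|\ge\gamma$, some unit vector e satisfies $\big|\|e-v_i\|-1\big|\ge w$ for all i.*

**Proof:** (a) We may take $y=0$ and $F\subseteq B(0,3)$. If the claim fails, there are counterexamples with $\gamma_m\to0$, norms $\|\cdot\|_m$ tending to that of X, $y'_m\to y'$ and $F_m\to F$. Take a two-dimensional subspace $\Pi$ containing $y'$. By the fact above, there is a unit vector $z\in\Pi\setminus F$ whose distance from every point of $(F\cap\Pi)\setminus\{0\}$ differs from 1.

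We have $1/2\le\|z-y'\|\le3/2$. So on the unit circle of $\Pi$ around $y'$, the function $\|\cdot-z\|-1$ takes both signs. None of its zeros belongs to F, by the choice of z and because 0 is not on this circle.

Put $z_m=z/\|z\|_m$. For large m, the intermediate value theorem gives a point $z'_m=y'_m+v/\|v\|_m$, with $v\in\Pi$, such that $\|z'_m-z_m\|_m=1$. Every limit point of $z'_m$ is one of the zeros above. So $z_m$ and $z'_m$ stay a fixed distance from $F_m$, a contradiction.

(b) Vectors with $\|v_i\|>3$ impose no condition. By compactness it suffices to show that the unit sphere of X is not covered by finitely many sets $\{e:\|e-v\|=1\}$ with $v\ne0$. Within the sphere, such a set is closed and meets every two-dimensional subspace containing v in at most two points. Hence it is nowhere dense in the sphere. □

Partition $\mathbb R^d$ into congruent half-open cubes, called *cells*, whose side is the reciprocal of an integer. Take them so small that their diameter is at most 1/8 for all norms within a factor 2 of that of X.

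**Lemma 9 (A fixed k suffices for arbitrarily large patterns)** *There are a neighborhood $\mathcal U$ of X and an integer $k_1$ with the following property. Take a norm in $\mathcal U$, $k\ge k_1$, an integer N, and disjoint sets $P,Q\subset[0,N)^d$ whose union is 1/2-separated. Then there are disjoint sets $P'\supseteq P$ and $Q'\supseteq Q$, each with one point in every cell of $[0,N)^d$, and a finite configuration without ties whose kNN-graph H has vertices labeled by $P'\cup Q'$, among others, such that:*

*(a) labels at distance less than 1 are joined in both directions, and labels at distance more than 1 are not joined;*

*(b) a one-way path visits first all of $P'$ and then all of $Q'$.*

**Proof:** All constants in this proof depend only on X.

*Step 1: a path with unit steps.* A cell contains at most one point of $P\cup Q$. Choose the missing points of $P'$ and $Q'$ in the concentric half-size cubes of the cells, so that $P'\cup Q'$ is $\gamma_1$-separated for a constant $\gamma_1>0$. Order the cells so that consecutive ones share a face. List $P'$ in this order, followed by $Q'$ in the reverse order. Consecutive points are at distance at most 1/4.

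Between each consecutive pair $y,y'$, in turn, insert two points by Lemma 8(a). Take F to be all points already present within distance 3 of y. Each inserted point is at distance 1 from a member of its pair. Hence, whatever choices are made, a ball of radius 4 never contains more than a constant number M of points, and we use the lemma with this M. We obtain a $\gamma$-separated sequence $z_1,\dots,z_L$ with unit steps, for a constant $\gamma>0$. Let w be given by Lemma 8(b) for M and $\gamma/2$.

*Step 2: decreasing radii.* Choose $\varepsilon_0>\varepsilon_1>\dots>\varepsilon_L>0$. Multiply the t-th step $z_{t+1}-z_t$ by $1+\varepsilon_t$, and keep the names $z_t$ for the moved points. Choose $r_t\in(1+\varepsilon_t,1+\varepsilon_{t-1})$ so that no point of the sequence lies on the boundary of $B_t=B(z_t,r_t)$. Then
$$z_{t+1}\in B_t,\qquad z_t\notin B_{t+1}. \tag{5}$$
Take $\varepsilon_0<\min\{1/k,w/100\}$ so small that the sequence stays $\gamma/2$-separated, with at most M points in any ball of radius 3. Also require that $z_j\in B_t$ if the original distance of $z_j$ and $z_t$ was below 1, and $z_j\notin B_t$ if it was above 1.

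*Step 3: making $B_t$ the kNN-ball of $z_t$.* Take a generic translate of a cubic lattice with k points per volume of the unit ball. Add its points in $\bigcup_tB(z_t,2)$ to the configuration. Each $B_t$ now contains $k+O(k^{1-1/d})$ points.

By Lemma 8(b) there is a unit vector $e_t$ such that $z_t+e_t$ has distance at least w from the unit sphere around every other $z_j$. The balls $D_t=B(z_t+e_t,w/3)$ are therefore disjoint. Moreover, $D_t$ lies entirely inside or entirely outside each $B_j$ with $j\ne t$.

The ball $D_t$ contains the balls of radius $w/8$ around $z_t+(1\pm w/6)e_t$. One of these is inside $B_t$ and the other is outside, and for large k each holds at least ck lattice points. If $k_1$ is large, we can thus move lattice points within $D_t$, across the boundary of $B_t$, until $B_t$ contains exactly $k+1$ points. This changes the count of no other $B_j$.

Do this for every t, and remove ties by a sufficiently small generic perturbation. The out-neighbors of $z_t$ are now exactly the other points of $B_t$. Step 2 gives (a), and (5) gives (b). □

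**Proposition 10 (Nearby norms have different local laws)** *If $k\ge k_1$ and $Y,Z\in\mathcal U$ satisfy $p(Y)=p(Z)$, then Y and Z are linearly isometric.*

**Proof:** Let $B_Y$ be the unit ball of Y. Let $\kappa_Y>0$ be the limit of $N^{-d}$ times the largest size of a 1-separated subset of $[0,N)^d$ in Y. The limit exists by subadditivity. Exchanging Y and Z if necessary, assume that
$$\kappa_Y\operatorname{vol}(B_Y)\ge\kappa_Z\operatorname{vol}(B_Z). \tag{6}$$

*The pattern in Y.* Let $v_1,v_2,\dots$ be pairwise non-parallel and dense in the unit sphere of Y. Fix a lattice $\Lambda_j$ in a hyperplane complementary to $v_j$. For $j\le J$, draw the lines of direction $v_j$ through the points of $\sqrt N\Lambda_j$. On each line, mark points of $[0,N)^d$ at spacing $1-1/N$. Delete every mark within distance 1/2 of a mark on another line, and let Q be the set of remaining marks.

For fixed J there are $O(N^{(d+1)/2})$ marks, and $O(\sqrt N)$ are deleted from each line. To see the latter, project a line of direction $v_j$ along $v_i$, $i\ne j$. Its marks advance at a fixed positive speed along a segment of length $O(N)$. This segment passes near $O(\sqrt N)$ points of $\sqrt N\Lambda_i$, and each of these causes $O(1)$ deletions. Let J tend to infinity so slowly with N that there are $o(N^d)$ marks and $o(N)$ deletions per line.

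Take $(\kappa_Y-o(1))N^d$ points of $[0,N)^d$ at pairwise distances greater than 1, and remove those within 1/2 of Q. The remaining set P still has $(\kappa_Y-o(1))N^d$ points. Apply Lemma 9 in Y, and keep the weakly connected component of H that contains the one-way path.

*Transfer to Z.* With positive probability, the Poisson kNN-graph in Y contains a copy of this component at the origin. It suffices that the process matches the configuration closely and has no other point in a large ball. Since $p(Y)=p(Z)$, the Poisson kNN-graph in Z also contains a copy with positive probability. Every vertex has all its k out-edges inside the copy, so non-edges are preserved as well.

Let $\varphi(y)\in Z$ be the position of the label y in such a copy. Rescale so that the first vertex of $Q'$ on the one-way path has kNN-radius 1. By (1), the radii are at least 1 on $P'$ and at most 1 on $Q'$. Lemma 9(a) now gives:

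(i) $\varphi(P)$ is 1-separated in Z.

(ii) If $y\in Q'$, $y'\in P'\cup Q'$ and $\|y-y'\|_Y<1$, then $\|\varphi(y)-\varphi(y')\|_Z\le1$.

Cut the segment between two labels into pieces of length at most 1/2, and use the points of $Q'$ in the cells of the division points. Then (ii) yields
$$\|\varphi(y)-\varphi(y')\|_Z\le2\|y-y'\|_Y+3\qquad\text{for all labels } y,y'. \tag{7}$$
For two points of Q on the same line, apply (ii) to consecutive marks and (7) across the gaps. This gives the sharper bound
$$\|\varphi(y)-\varphi(y')\|_Z\le\|y-y'\|_Y+o(N). \tag{8}$$

*The limit map.* For $x\in[0,1)^d$, let $g_N(x)=\varphi(y)/N$, where y is the point of $Q'$ in the cell of Nx. Translate so that $g_N(0)=0$. By (7) and the Arzelà–Ascoli argument, a subsequence converges uniformly to a Lipschitz map g, which we extend to $[0,1]^d$.

The lines of each fixed direction $v_j$ are $O(\sqrt N)$-dense. So (8) gives $\|g(x+tv_j)-g(x)\|_Z\le|t|$ inside the cube. The directions are dense, and hence g is 1-Lipschitz from Y to Z.

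Let $K=g([0,1]^d)$. The 1-separated set $\varphi(P)$ lies within $o(N)$ of NK. Cover a neighborhood of the compact set K by finitely many cubes of total volume arbitrarily close to $\operatorname{vol}(K)$. Counting points in their dilates gives $\kappa_Y\le\kappa_Z\operatorname{vol}(K)$. By the area formula and (6),
$$\int_{[0,1]^d}|\det Dg|\ \ge\ \operatorname{vol}(K)\ \ge\ \frac{\kappa_Y}{\kappa_Z}\ \ge\ \frac{\operatorname{vol}(B_Z)}{\operatorname{vol}(B_Y)}.$$
Thus at some point of differentiability, $Dg(B_Y)$ has volume at least $\operatorname{vol}(B_Z)$. Since g is 1-Lipschitz, also $Dg(B_Y)\subseteq B_Z$. The two convex bodies are therefore equal, and Dg is a linear isometry. □

**Proposition 11 (A strictly convex norm is determined)** *If X is strictly convex, there is $k_0(X)$ such that, for $k\ge k_0(X)$, every finite-dimensional normed space Y with $p(Y)=p(X)$ is linearly isometric to X.*

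**Proof:** By Proposition 7 such a Y has dimension d, which settles $d=1$. Let $d\ge2$ and suppose that there are counterexamples $Y_m$ with $k_m\to\infty$. By compactness we may represent them by norms on $\mathbb R^d$ that converge to the norm of a space Y. It suffices to show that Y is linearly isometric to X. A linear change of coordinates then puts $Y_m$ in $\mathcal U$ for large m, contradicting Proposition 10.

In X and in $Y_m$, scale the Poisson process so that a unit ball contains $k_m$ points on average. Fix an integer r. Apply the law of large numbers to finitely many balls with centers in a fine net. With probability tending to 1, the points in $B(0,5r)$ are $o(1)$-dense there and have kNN-radii $1+o(1)$. On this event, $B_{\rm SP}(0,r)$ is 3-dense in $B(0,r)$, and following straight segments shows that its points satisfy
$$\|y-y'\|-o(1)\le d_{\rm SP}(y,y')\le\|y-y'\|+2 .$$
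These graph distances are determined by the $(3r+3)$-neighborhood of the origin.

For large m the event has probability above 1/2 in both spaces. Their local laws agree, so some neighborhood type occurs on the event in both. The isomorphism matches 3-dense subsets of the two balls of radius $r+o(1)$, fixes the origin, and changes distances by at most 3.

Let $m\to\infty$, divide all distances by $\sqrt r$, and let $r\to\infty$. It follows that X and Y have pointed Gromov–Hausdorff distance zero. Being proper metric spaces, they are isometric. By the Mazur–Ulam theorem they are linearly isometric. □

**Proof of Theorem 5:** By the definition of $\hat X$ and continuity of p,
$$|p(\hat X)-p(X)|\le2|\hat p-p(X)|+1/n .$$
The pairs in $\mathcal N\times\mathcal N$ of unequal dimension form a compact set. On this set $|p(X)-p(Y)|$ is continuous, and it is positive by Proposition 7. So it is bounded below by a positive constant depending only on k and $d_{\max}$. Lemma 6 now gives (a). For (b), argue in the same way on the compact set $\{Y\in\mathcal N:d_{\rm BM}(X,Y)\ge1+\varepsilon\}$, using Proposition 11. □

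## 5 DISCUSSION

Familiar statistics of a sparse nearest neighbor graph mix up the dimension of the data with the shape of the dissimilarity. The graph as a whole keeps them apart. Under our regularity assumptions, one neighbor per point determines the dimension. For error-free data and a strictly convex norm, a fixed number of neighbors determines the norm as well.

These results describe what the graph contains, and we do not propose the estimators for practical use. The convergence of $E_{\rm OW}$ is extremely slow, the exponents in Theorem 5 come from compactness, and we give no efficient algorithm for $\hat X$. We do not know whether the rate in the Main Theorem can be improved. Symmetry is essential to (1), so asymmetric judgments are not covered, and neither is additive noise in an ambient space. Finally, it remains open whether Theorem 5(b) holds without strict convexity, and whether it holds already for k = 1.

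## References

A. Aamand, M. Abrahamsen, J. Knudsen, and P. Rasmussen. Classifying convex bodies by their contact and intersection graphs. In *Symposium on Computational Geometry (SoCG)*, 2021.

C. Atamanchuk, L. Devroye, and G. Lugosi. A note on estimating the dimension from a random geometric graph. arXiv:2311.13059, 2023.

M. Brito, A. Quiroz, and J. Yukich. Graph-theoretic procedures for dimension identification. *J. Multivariate Analysis*, 81:67–84, 2002.

M. Brito, A. Quiroz, and J. Yukich. Intrinsic dimension identification via graph-theoretic methods. *J. Multivariate Analysis*, 116:263–277, 2013.

D. Eppstein, M. Paterson, and F. Yao. On nearest-neighbor graphs. *Discrete & Computational Geometry*, 17:263–282, 1997.

O. Häggström and R. Meester. Nearest neighbor and hard sphere models in continuum percolation. *Random Structures & Algorithms*, 9:295–315, 1996.

N. Henze. On the fraction of random points with specified nearest-neighbour interrelations and degree of attraction. *Advances in Applied Probability*, 19:873–895, 1987.

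M. Kleindessner and U. von Luxburg. Dimensionality estimation without distances. In *International Conference on Artificial Intelligence and Statistics (AISTATS)*, 2015.

H. Martini, K. Swanepoel, and G. Weiß. The geometry of Minkowski spaces – a survey. Part I. *Expositiones Mathematicae*, 19:97–142, 2001.

M. Penrose and J. Yukich. Weak laws of large numbers in geometric probability. *Annals of Applied Probability*, 13:277–303, 2003.

P. Serra and M. Mandjes. Dimension estimation using random connection models. *JMLR*, 18(138):1–35, 2017.

A. Tversky and J. Hutchinson. Nearest neighbor analysis of psychological spaces. *Psychological Review*, 93:3–22, 1986.

A. Tversky, Y. Rinott, and C. Newman. Nearest neighbor analysis of point processes: applications to multidimensional scaling. *J. Mathematical Psychology*, 27:235–250, 1983.
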